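# Adaptive discretization for unbounded semi-infinite programs with semicontinuous exp-log data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Jungen, Djelassi and Mitsos for adaptive discretization of semi-infinite programs (SIPs) requires a bounded set of infeasible points and equicontinuity of the generated constraints. We modify the procedure so that both requirements can be dropped for a large class of SIPs. We keep their closedness and semicontinuity assumptions on the upper level, assume a lower semicontinuous constraint function, and use global solvers for the subproblems. If the data are built from polynomials, exponentials, logarithms and restricted analytic functions, the computed estimates converge to the optimal value. No coercivity, Slater point or attainment is needed. For semialgebraic data and a finite optimal value, the error decays like a power of the iteration count. The estimates are not certified bounds in general, but certified lower bounds converge if the infeasible set is bounded. For these classes of data, we determine exactly how fast artificial variable bounds may grow. We also show that, for merely smooth data, no deterministic or randomized method that accesses the constraint function by fixing one of its arguments converges on all instances.

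**Keywords:** semi-infinite programming, unbounded host sets, adaptive discretization, o-minimal structures

## 1 Introduction

Adaptive discretization solves a semi-infinite program through finite relaxations, each of which is refined by a constraint that its solution violates. We consider SIPs of the form

$$
f^*=\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\,[g(x,y)\le 0], \tag{SIP}
$$

with nonempty host sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$, real-valued $f$ and $g$, and $f^*\in[-\infty,\infty]$.

The basic procedure is due to Blankenship and Falk [3]. It supplies the lower bounds in [13], and [8] corrects the accuracy required of its lower-level solves. Later results on inexact subproblems, rates and better discretization points [15, 16, 18] assume compact host sets. For polynomial SIPs, [19] treats noncompact $\mathcal Y$ by homogenization, with compact $\mathcal X$ and under generic conditions.

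The closest work is that of Jungen, Djelassi and Mitsos [9]. Their Theorem 1 states that the lower bounds converge to $f^*$ and that infeasibility is proved finitely. Its two main requirements are that the set of infeasible points is bounded (Assumption 4(b) there) and that the generated constraints are equicontinuous at the iterates, uniformly along the run (Assumption 6 there). Their criteria for unbounded infeasible sets use coercivity to return to the bounded case.

These requirements cannot simply be deleted. The examples in [9] show that the procedure can stall. Moreover, for unbounded $\mathcal X$, the values of all finite relaxations may stay away from $f^*$, a phenomenon familiar from linear SIPs [6]. One can impose an artificial bound $\|x\|\le r$, but then $f^*$ is an iterated limit: the discretization is refined first, and $r$ tends to infinity afterwards. An algorithm has to take both limits at once. A related dependence on the coupling of two parameters is analyzed for semidefinite programs in [17].

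We give a procedure that solves at most two subproblems per iteration, both on bounded sets. Under the semicontinuity and solver assumptions of Section 2.2, we prove the following.

1. Its estimates converge to $f^*$ whenever the data are definable in an exponentially bounded o-minimal structure. This covers models built from arithmetic operations, real powers, $\exp$, $\log$, $\min$ and $\max$. For semialgebraic data and finite $f^*$, the rate is polynomial (Theorem 1(c),(d)).
2. If the infeasible set is bounded, both conclusions of [9, Theorem 1] hold for it without equicontinuity or definability (Theorem 1(b)). This covers lower semicontinuous constraint functions, which [9] leaves for future work.
3. With no further assumption, the upper limit of the estimates is $f^*$ (Theorem 1(a)). No method that accesses $g$ by fixing one argument achieves a true limit for all smooth data (Theorem 2).
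4. For every o-minimal structure, we characterize the artificial bounds that give convergence with $k$ discretization points (Theorem 3). For polynomial data of degree $d\ge3$ in at most $n\ge4$ variables per level, the critical bound is $k^\beta$ with $\beta=d^{-\Theta(n^2)}$ (Theorem 4).

To our knowledge, these results are new. Several tools are borrowed. Packing arguments for cutting methods appear in [9, 14], and the time sharing between boxes is that of universal search [11]. Revising a guess when it is refuted, and diagonalizing against such guesses, come from identification in the limit [7]. The growth bounds for definable functions are from [5]. Quantifier elimination is used to bound Łojasiewicz exponents in [1], and chains of powers are the standard examples of large exponents [10]. Related error bounds for polynomial SIPs are given in [12].

Section 2 defines the procedure and proves convergence. Section 3 gives examples that delimit the result. Section 4 treats the growth of the artificial bounds, and Section 5 concludes.

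## 2 Preliminaries

### 2.1 Notation, formulation and definitions of the procedure

**Notation 1** (*Conventions*) Norms and distances refer to the maximum norm. We set $\inf\emptyset=\operatorname{dist}(y,\emptyset)=\infty$, $\max\emptyset=-\infty$, and $\pm\infty+c=\pm\infty$ for real $c$.

**Notation 2** (*Infeasible set*) We write $\mathcal X^{\rm infeas}=\{x\in\mathcal X:\exists y\in\mathcal Y\,[g(x,y)>0]\}$.

**Definition 1** (*Boxed lower-bounding problem*) For $r\in[1,\infty]$ and $\mathcal Z\subseteq\mathcal Y$, let

$$
v(r,\mathcal Z)=\inf\{f(x):x\in\mathcal X,\ \|x\|\le r,\ \forall y\in\mathcal Z\,[g(x,y)\le0]\}. \tag{LBP}
$$

We abbreviate $v(r)=v(r,\mathcal Y)$, so that $v(r)\downarrow f^*$ as $r\to\infty$. The lower bounds used in [9] are the values $v(\infty,\mathcal Z)\le f^*$.

**Definition 2** (*Capped lower-level problem*) For an iterate $x^k$ and a finite set $\mathcal Y^k\subseteq\mathcal Y$, let

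$$
h_k^*=\sup_{y\in\mathcal Y}h_k(y),\qquad h_k(y)=\min\Big\{g(x^k,y),\ \frac1{1+\|y\|},\ \operatorname{dist}(y,\mathcal Y^k)\Big\}. \tag{CLP}
$$

The two caps favor violated constraints whose index is moderate in size and far from the indices already in use.

**Definition 3** (*Discretization procedure*) Set $\mathcal Y^1=\emptyset$. For $k=1,2,\dots$:

1. Let $i(k)\ge1$ be the integer for which $k/2^{i(k)-1}$ is odd.
2. Compute $f^k=v(2^{i(k)},\mathcal Y^k)$. If this problem is feasible, let $x^k$ be a minimizer and solve (CLP) approximately.
3. If a point $y^k$ is returned, set $\mathcal Y^{k+1}=\mathcal Y^k\cup\{y^k\}$. Otherwise set $\mathcal Y^{k+1}=\mathcal Y^k$.

The box of radius $2^i$ is thus first used in iteration $2^{i-1}$, and then in every $2^i$-th iteration. For $i\ge1$ and $k\ge0$, we record

$$
b_i^k=\max\{f^l:1\le l\le k,\ i(l)\ge i\},\qquad \tau_i^k=\min\{l\ge0:b_i^l\ge b_i^k-2^{-i}\}.
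$$

Here $b_i^k$ is the best known bound for box $i$, and $\tau_i^k\le k$ is the iteration at which this bound appears to have settled. The bound is nondecreasing in $k$ and nonincreasing in $i$, and

$$
b_i^k\le v(2^i,\mathcal Y^k)\le v(2^i). \tag{1}
$$

For $k<2^{i-1}$ we have $b_i^k=-\infty$ and $\tau_i^k=0$. We say that $i$ is *revised* in iteration $k$ if $\tau_i^k\ne\tau_i^{k-1}$.

**Definition 4** (*Estimates*) Let $T_1=1$ and $T_{i+1}=2^{T_i}$. For $k\ge1$, define:

- $q_k$, the least $i\ge1$ such that $T_{i+1}>k$ or $i$ is revised in iteration $k$;
- $N_k$, the least positive integer $N$ with $\tau_i^k\le2^{Ni}$ for all $i\ge1$;
- $p_k=\max\{q_k,\lfloor(\log_2k)/N_k\rfloor\}$;
- $a_k$, the least $i\ge1$ with $b_i^k\le b_{q_k}^k+2^{-q_k}$.

The estimate of the optimal value is

$$
\hat f^k=\max\{\,b_{p_k}^k,\ b_{q_k}^k-1/q_k\,\}.
$$

The estimate $\hat x^k$ of a solution is the latest iterate $x^l$ with $l\le k$ and $i(l)=a_k$, if there is one.

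The index $q_k$ is a cautious choice of box and satisfies $2^{q_k-1}\le T_{q_k}\le k$. The index $p_k$ is a bolder choice, based on the settling times observed so far. The estimates require no additional subproblems and no constants of the SIP.

### 2.2 Assumptions

**Assumption 1** (*Upper level*) It holds that $\operatorname{cl}(\mathcal X^{\rm infeas})\subseteq\mathcal X$, and $f$ is lower semicontinuous at every point of $\partial\mathcal X^{\rm infeas}$.

**Assumption 2** (*Constraint function*) The function $g$ is lower semicontinuous on $\mathcal X\times\mathcal Y$.

**Assumption 3** (*Solution of the subproblems*) Each (LBP) in Definition 3 is found infeasible or solved to global optimality. There is a fixed $\alpha\in(0,1]$ such that, whenever $h_k^*>1/k$, a point $y^k\in\mathcal Y$ with $h_k(y^k)\ge\alpha h_k^*$ is returned.

Assumption 1 consists of Assumptions 4(a) and 5 of [9]. Assumption 2 is weaker than the continuity assumed in Propositions 1–6 of [9]. It is not implied by Assumption 6 of [9], but Section 3.1 shows that some semicontinuity of $g$ is needed there as well.

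If $\mathcal X$ is closed and $f$ and $g$ are lower semicontinuous, Assumptions 1 and 2 hold, and the points required in Assumption 3 exist for every $\alpha<1$. The search in (CLP) can be restricted to $\|y\|\le k$, because $h_k<1/k$ elsewhere.

The next definition describes the data for which no boundedness will be needed.

**Definition 5** (*Definable SIP*) An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$, called definable sets, with three properties:

- it contains all semialgebraic sets;
- it is closed under Boolean operations, products and coordinate projections;
- its subsets of $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is, and (SIP) is definable if $\mathcal X,\mathcal Y,f,g$ are. The structure is *polynomially bounded* if every definable function on $[1,\infty)$ is eventually bounded above by a power of its argument. It is *exponentially bounded* if every such function is eventually bounded above by a finite iterate of $t\mapsto2^t$.

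We use the following known facts [4, 5].

- Any set described by a first-order formula in definable sets is definable.
- A definable function that tends to $\infty$ as $t\to\infty$ is eventually continuous and strictly increasing. This follows from the monotonicity theorem.
- The semialgebraic sets form a polynomially bounded o-minimal structure.
- The structure $\mathbb R_{\rm an,exp}$ is o-minimal and exponentially bounded. It is generated by $\exp$ and by the restrictions to compact boxes of functions that are analytic near those boxes.

### 2.3 Proof of convergence of the procedure

Assumptions 1 to 3 hold throughout this subsection. We first measure how hard it is to exclude a set of infeasible points.

**Definition 6** (*Margin*) A number $\mu\in(0,1]$ is a *margin* of $\mathcal K\subseteq\mathcal X$ if for every $x\in\mathcal K$ there is $y\in\mathcal Y$ with

$$
1+\|y\|\le1/\mu\qquad\text{and}\qquad g(x,y')\ge\mu\ \text{ for all }y'\in\mathcal Y\text{ with }\|y'-y\|<\mu .
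$$

Every positive number below a margin is again a margin. We put $C=2+(2/\alpha^2)^{n_y}$.

**Lemma 1** *Every compact subset of $\mathcal X^{\rm infeas}$ has a margin. If a set $\mathcal K$ has margin $\mu$, then $x^k\in\mathcal K$ for at most $(C-1)\mu^{-2n_y}$ indices $k$.*

*Proof* For each $x$ in the compact set, choose $y_x$ with $g(x,y_x)>0$. By Assumption 2, there is $0<\mu_x\le1/(1+\|y_x\|)$ such that $g\ge\mu_x$ at all points of $\mathcal X\times\mathcal Y$ at distance less than $\mu_x$ from $(x,y_x)$. Finitely many of the open balls with center $x$ and radius $\mu_x$ cover the set. The least of their radii is a margin.

Now let $x^k\in\mathcal K$, and take $y$ from Definition 6. Since $g(x^k,\cdot)\le0$ on $\mathcal Y^k$, we have $\operatorname{dist}(y,\mathcal Y^k)\ge\mu$. Hence $h_k^*\ge\mu$. If $k>1/\mu$, a point $y^k$ with $h_k(y^k)\ge\rho:=\alpha\mu$ is therefore added.

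These points have mutual distances at least $\rho$ and norms at most $1/\rho-1$. The open cubes of side $\rho$ centered at them are disjoint and lie in $[-1/\rho,1/\rho]^{n_y}$, so there are at most $(2/\rho^2)^{n_y}$ of them. The indices $k\le1/\mu$ contribute at most $1/\mu\le\mu^{-2n_y}$ more. □

For $1\le r<\infty$ and $\gamma\in\mathbb R\cup\{\infty\}$, let

$$
\mathcal L(r,\gamma)=\{x\in\mathcal X:\|x\|\le r,\ f(x)<\gamma\}.
$$

**Lemma 2** *If $\gamma<v(r)$ or $\gamma=v(r)=\infty$, then $\mathcal L(r,\gamma)$ has a margin. If $\mu$ is a margin of $\mathcal L(2^i,\gamma)$, then $b_i^k\ge\gamma$ for all $k\ge C2^i\mu^{-2n_y}$.*

*Proof* The set $\mathcal L(r,\gamma)$ consists of infeasible points. By Assumption 1, its closure is a compact subset of $\mathcal X$. Suppose that the closure contains a feasible point $\bar x$. Then $v(r)\le f(\bar x)<\infty$, so $\gamma<v(r)$. But $\bar x\in\partial\mathcal X^{\rm infeas}$, and lower semicontinuity gives $f(\bar x)\le\gamma$, a contradiction. Thus Lemma 1 provides a margin.

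If $b_i^k<\gamma$, then $x^l\in\mathcal L(2^i,\gamma)$ for every $l\le k$ with $i(l)=i$. There are at least $\lfloor k/2^i\rfloor$ such indices. Lemma 1 gives $k/2^i<\lfloor k/2^i\rfloor+1\le C\mu^{-2n_y}$. □

Every $f^k$ exceeds $-\infty$ by Assumption 3, so $v(r)>-\infty$ for finite $r$. Let $\mu(r)$ be half the supremum of the margins of $\mathcal L(r,v(r)-1/r)$, and put

$$
\Phi(r)=1+Cr\mu(r)^{-2n_y},\qquad \tau_i=\min\{l:b_i^l\ge v(2^i)-2^{-i}\}. \tag{2}
$$

The function $\Phi$ depends only on the SIP and on $\alpha$. The true settling times $\tau_i$ depend on the run.

**Lemma 3**

*(a) It holds that $2^{i-1}\le\tau_i\le\Phi(2^i)$. If (SIP) is definable, so is $\Phi$.*

*(b) For each $i$, we have $b_i^k\to v(2^i)$. Moreover, $\tau_i^k\le\tau_i$ for all $k$, with equality for large $k$.*

*(c) It holds that $q_k\to\infty$.*

*Proof* (a) The lower bound holds because $b_i^l=-\infty$ for $l<2^{i-1}$. The upper bound follows from Lemma 2. The function $v$, the sets $\mathcal L(r,v(r)-1/r)$ and their margins are described by first-order formulas in the data. Hence $\Phi$ is definable.

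(b) Convergence follows from (1) and Lemma 2, and (1) gives $\tau_i^k\le\tau_i$. If $v(2^i)=\infty$, then $b_i^k=\infty$ for $k\ge\tau_i$, and equality follows. Otherwise, the strict inequality $b_i^{\tau_i-1}<v(2^i)-2^{-i}$ implies $b_i^{\tau_i-1}<b_i^k-2^{-i}$ for large $k$. Equality follows again.

(c) By (b), each $i$ is revised only finitely often. Also, $T_{i+1}\le k$ for large $k$. □

**Theorem 1** *Let Assumptions 1 to 3 hold.*

*(a) It holds that $\limsup_{k\to\infty}\hat f^k=f^*$. If (SIP) has an optimal solution, then $\hat f^k\le f^*$ for all large $k$.*

*(b) Suppose that $\mathcal X^{\rm infeas}$ is bounded or, more generally, that $\{x\in\mathcal X:f(x)<\gamma\}$ is bounded for every real $\gamma<f^*$. Then $v(\infty,\mathcal Y^k)\uparrow f^*$ and $\hat f^k\to f^*$. If $\mathcal X^{\rm infeas}$ is bounded and (SIP) is infeasible, then $v(\infty,\mathcal Y^k)=\infty$ for some $k$.*

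*(c) Suppose that (SIP) is definable in an exponentially bounded o-minimal structure, such as $\mathbb R_{\rm an,exp}$. Then $\hat f^k\to f^*$. If (SIP) is infeasible, then $\hat f^k=\infty$ for all large $k$. If (SIP) has an optimal solution, the points $\hat x^k$ are defined for large $k$ and bounded, and their distance to the solution set tends to zero.*

*(d) Suppose that (SIP) is definable in a polynomially bounded o-minimal structure and that $f^*$ is finite. Then there is $\theta>0$, depending only on the SIP and $\alpha$, such that $|\hat f^k-f^*|\le2k^{-\theta}$ for all large $k$.*

*Proof* We first treat the general case and the bounded case. We then use the growth of $\Phi$ to show that the boxes selected in Definition 4 have settled by the time they are used.

1. *General case.* Since $p_k\ge q_k$, (1) gives
$$
\hat f^k\le b_{q_k}^k\le v(2^{q_k}). \tag{3}
$$
The right-hand side tends to $f^*$ by Lemma 3(c). It eventually equals $f^*$ if an optimal solution exists.

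   For given $i$, let $k$ be the last iteration in which $i$ is revised. It exists because $\tau_i^0=0<\tau_i$. Then $q_k\le i$ and $k\ge\tau_i^k=\tau_i\ge2^{i-1}$. Therefore
$$
\hat f^k\ge b_i^k-1/q_k\ge f^*-2^{-i}-1/q_k .
$$
Letting $i\to\infty$ proves (a).

2. *Bounded case.* For $\gamma\le f^*$, the set $\{f<\gamma\}$ lies in $\mathcal X^{\rm infeas}$. Thus the second hypothesis in (b) includes the first.

   Fix a real $\gamma<f^*$, and choose $i$ with $\{f<\gamma\}=\mathcal L(2^i,\gamma)$. By (1) and Lemma 2, $v(2^i,\mathcal Y^k)\ge\gamma$ for large $k$. Outside this box we have $f\ge\gamma$, so $v(\infty,\mathcal Y^k)\ge\gamma$. Hence $v(\infty,\mathcal Y^k)\uparrow f^*$. If $\mathcal X=\mathcal X^{\rm infeas}$ is bounded, the same argument applies with $\gamma=\infty$.

   Finally, for $l=2^{q_k-1}\le k$, we have $\hat f^k\ge f^l-1/q_k\ge v(\infty,\mathcal Y^l)-1/q_k$. Together with (3), this proves (b).

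3. *Definable case, values.* By Lemma 3(a), there is $j$ such that $\Phi$ is eventually bounded by the $j$-fold iterate $E_j$ of $t\mapsto2^t$. For large $i$ we have $2^i\le T_{i-j}$, and hence
$$
\tau_i\le\Phi(2^i)\le E_j(T_{i-j})=T_i .
$$
Since $q_k\to\infty$ and $T_{q_k}\le k$, we obtain $\tau_{q_k}\le k$ for large $k$. This means
$$
b_{q_k}^k\ge v(2^{q_k})-2^{-q_k}\ge f^*-2^{-q_k}. \tag{4}
$$
Inequalities (3) and (4) prove the first two claims of (c).

4. *Definable case, points.* Suppose that an optimal solution exists, and let $i^*$ be the least $i\ge1$ with $v(2^i)=f^*$. By (1) and (4), $a_k\le i^*$ for large $k$. For $i<i^*$, we have $b_i^k\to v(2^i)>f^*$, whereas $b_{q_k}^k+2^{-q_k}\to f^*$. Thus $a_k=i^*$ eventually.

   The iterates $x^l$ with $i(l)=i^*$ exist, are bounded, and satisfy $f(x^l)\le f^*$. Suppose that infinitely many of them stay at a fixed positive distance from the solution set. They are infeasible, since a feasible one would be optimal. By Assumption 1, a subsequence converges to some $\bar x\in\mathcal X$.

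   If $\bar x$ were infeasible, this subsequence and its limit would form a compact set that contradicts Lemma 1. So $\bar x$ is feasible and lies in $\partial\mathcal X^{\rm infeas}$. Then $f(\bar x)\le f^*$, so $\bar x$ is optimal, a contradiction. This completes (c).

5. *Polynomially bounded case.* Choose a positive integer $N$ with $\Phi(2^i)\le2^{Ni}$ for all $i\ge1$. Let $N^*\le N$ be the least positive integer with $\tau_i\le2^{N^*i}$ for all $i$. Lemma 3(b) gives $N_k\le N^*$. If $N^*>1$, some $i$ has $\tau_i>2^{(N^*-1)i}$, and $\tau_i^k=\tau_i$ for large $k$. Hence $N_k=N^*$ eventually.

   From $T_{q_k}\le k$ we get $q_k=o(\log k)$. So $p_k=\lfloor(\log_2k)/N^*\rfloor$ for large $k$. Then $\tau_{p_k}\le k$, which gives $\hat f^k\ge f^*-2^{-p_k}$.

   The function $t\mapsto\inf\{r\ge1:v(r)\le f^*+1/t\}$ is finite and definable. It is therefore eventually less than $t^m$ for some integer $m\ge1$. Consequently, $v(r)\le f^*+r^{-1/m}$ for large $r$. For large $k$, (1) yields
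$$
b_{p_k}^k\le f^*+2^{-p_k/m},\qquad b_{q_k}^k-1/q_k\le f^*+2^{-q_k/m}-1/q_k\le f^* .
$$
Since $2^{p_k}>k^{1/N}/2$, part (d) holds with $\theta=1/(mN)$. □

**Remark 1** The proof remains valid if finitely many further points are added to $\mathcal Y^k$ in each iteration. In particular, one may add the points of a parallel run of the procedure studied in [9]. The bounds $v(\infty,\mathcal Y^k)$ are then at least as good as those of that run.

**Remark 2** If $\mathcal Y$ is compact and $g$ is continuous, Theorem 1 also holds without the caps. It suffices that $g(x^k,y^k)\ge\alpha\max_y g(x^k,y)$ for every infeasible $x^k$.

To see this, let $\mathcal K\subseteq[-r,r]^{n_x}$ be compact with margin $\mu$. Choose $\delta\in(0,1]$ such that $|g(x,y)-g(x',y)|<\alpha\mu$ for all $y$ and all $x,x'\in\mathcal K$ with $\|x-x'\|<\delta$. The iterates in $\mathcal K$ are $\delta$-separated, so there are at most $(2r/\delta+1)^{n_x}$ of them. This count replaces the one in Lemma 1. For $\mathcal K=\operatorname{cl}\mathcal L(r,v(r)-1/r)$, taking $\mu$ and then $\delta$ as half the supremum of their admissible values again gives a definable $\Phi$.

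## 3 Illustrative examples

The following examples explain the roles of semicontinuity, of the artificial bounds, and of definability.

### 3.1 Illustrative example for $g$ not lower semicontinuous

Let $\mathcal X=[0,1]$, $\mathcal Y=[0,1]\cup\{2\}$, $f(x)=-x$, and

$$
g(x,y)=2xy-y^2\ \ (y\le1),\qquad g(0,2)=1,\qquad g(x,2)=-1\ \ (x>0). \tag{E1}
$$

This SIP is infeasible. With exact solves, the procedure of [3] generates $x^k=y^k=2^{-k}$ for $k\ge0$ and never excludes $x=0$. All generated constraints are $2$-Lipschitz, so Assumptions 3 to 6 of the preprint [9] hold. Its Theorem 1 therefore needs an additional hypothesis such as Assumption 2. The proof there uses that $\sup_y g(\cdot,y)$ has a positive infimum on compact sets of infeasible points.

### 3.2 Illustrative example for $\mathcal X$ unbounded and $\mathcal Y$ compact

Let $t_0\ge1$, and let $\varphi:[t_0,\infty)\to[1,\infty)$ be continuous, strictly increasing and unbounded, with inverse $\psi$. The following SIP is adapted from Section 3.2 of [9]:

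$$
\begin{aligned}
\min\ &-z\\
\text{s.t. }&\forall y\in[0,1]\,\big[z-4\psi(w)^2(u-y)^2\le0\big],\\
&(u,z,w)\in[0,1]\times[-1,1]\times[\varphi(t_0),\infty).
\end{aligned}\tag{E2}
$$

A point is feasible exactly if $z\le0$, so $f^*=0$. Let $k\ge t_0$ and $|\mathcal Z|\le k$. Since $k$ open intervals of length $1/k$ cannot cover $[0,1]$, some $u\in[0,1]$ has $\operatorname{dist}(u,\mathcal Z)\ge1/(2k)$. The point $(u,1,\varphi(k))$ satisfies all constraints indexed by $\mathcal Z$. Hence

$$
v(r,\mathcal Z)=-1\qquad\text{whenever }|\mathcal Z|\le k\text{ and }r\ge\varphi(k). \tag{5}
$$

For $\varphi(t)=t$, this is a polynomial SIP with optimal solutions and Slater points. Yet every finite discretization gives $v(\infty,\mathcal Z)=-1$. Thus Theorem 1(c) cannot hold for the unboxed lower bounds, however the discretization is chosen.

### 3.3 Illustrative example for smooth data

Definability cannot be replaced by smoothness. We show this for a class of methods that contains the procedures of [3, 13] and of Section 2.

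**Definition 7** (*Section method*) A section method knows $\mathcal X$, $\mathcal Y$ and $f$. In step $k$, it chooses $(x_k,y_k)\in\mathcal X\times\mathcal Y$, receives the entire functions $g(x_k,\cdot)$ and $g(\cdot,y_k)$, and outputs an estimate $e_k$. Its choices may depend on all answers received so far and, measurably, on a random seed.

**Theorem 2** *Let $\mathcal X=\{0\}\cup[1,\infty)$, $\mathcal Y=[0,1]$, $f(0)=1$, and $f=0$ on $[1,\infty)$. For every section method there is $g\in C^\infty(\mathbb R^2)$, each of whose derivatives is bounded, such that (SIP) has an optimal solution and*

$$
\Pr\big(|e_k-f^*|\ge1/2\big)\ge1/4\quad\text{for infinitely many }k .
$$

The proof is in Appendix A. Since $g$ is Lipschitz, these instances violate none of the assumptions that [9, Theorem 1] places on the data, except boundedness of $\mathcal X^{\rm infeas}$.

## 4 Growth conditions for the artificial bounds

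Instead of using Definition 4, one may prescribe bounds $r_k$ and report $v(r_k,\mathcal Y^k)$. We now determine when this succeeds.

### 4.1 Growth conditions for definable data

The next theorem does not assume exponential boundedness. It therefore also applies to structures such as the one announced in [20].

**Theorem 3** *Fix an o-minimal structure and real numbers $r_k\ge1$. The following are equivalent.*

*(i) For every definable SIP and every run satisfying Assumptions 1 to 3, $v(r_k,\mathcal Y^k)\to f^*$.*

*(ii) For every definable SIP with closed $\mathcal X$, compact $\mathcal Y$ and continuous $f$ and $g$, there are sets $\mathcal Z^k\subseteq\mathcal Y$ with $|\mathcal Z^k|\le k$ and $v(r_k,\mathcal Z^k)\to f^*$.*

*(iii) It holds that $r_k\to\infty$, and every definable $\varphi:[1,\infty)\to\mathbb R$ that tends to $\infty$ satisfies $r_k\le\varphi(k)$ for all large $k$.*

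*Proof* First, (i) implies (ii). For the SIPs in (ii), a run satisfying Assumptions 1 to 3 exists, and $|\mathcal Y^k|\le k$.

Second, assume (ii). The SIP with $\mathcal X=[0,\infty)$, $\mathcal Y=[0,1]$, $f(x)=-x$ and $g=-1$ shows that $r_k\to\infty$. Given $\varphi$, choose $t_0\ge1$ beyond which it is continuous, strictly increasing and at least $1$. Then (E2) is one of the SIPs in (ii). By (5), the inequality $r_k\ge\varphi(k)$ can hold only finitely often. This proves (iii).

Third, assume (iii). The function $\Phi$ in (2) is definable and satisfies $\Phi(r)\ge r$. It is thus eventually continuous and strictly increasing. Apply (iii) to a definable function that equals $\Phi^{-1}/2$ for large arguments. This gives $\Phi(2r_k)\le k$ for large $k$.

Choose $i$ with $r_k\le2^i<2r_k$. For large $k$, we have $\tau_i\le\Phi(2^i)\le k$, and therefore

$$
f^*-1/r_k\le b_i^k\le v(2^i,\mathcal Y^k)\le v(r_k,\mathcal Y^k)\le v(r_k). \tag{6}
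$$

Both ends tend to $f^*$, which proves (i). □

Thus any sequence of bounds that works throughout the class with ideally chosen discretization points also works with the procedure of Definition 3.

Applying the growth bounds of Section 2.2 to $\varphi^{-1}$ makes (iii) explicit. For semialgebraic data, it means $r_k\to\infty$ and $\log r_k/\log k\to0$. For $\mathbb R_{\rm an,exp}$, it means that $r_k\to\infty$ more slowly than every fixed iterate of the logarithm. This is the reason for the towers $T_i$ in Definition 4.

### 4.2 Growth conditions for polynomial data

A known degree permits faster growth. We call (SIP) *polynomial of degree $d$* if $f$ and $g$ are polynomials of degree at most $d$, and both host sets are given by finitely many polynomial equations and nonstrict inequalities of degree at most $d$. Assumptions 1 and 2 then hold.

We use the following case of [2, Theorem 1.3.1]. Let a subset of $\mathbb R^2$ be described by a formula $\forall x\in\mathbb R^{n_x}\,\exists y\in\mathbb R^{n_y}\,F$, where $F$ is quantifier-free and involves real polynomials of degree at most $e\ge2$. Then the set has a quantifier-free description by polynomials of degree $e^{O(n_xn_y)}$, with an absolute constant in the exponent.

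**Theorem 4** *There is an absolute constant $c$ such that the following holds for all integers $d\ge3$.*

*(a) If (SIP) is polynomial of degree $d$, Assumption 3 holds, and $0<\beta\le d^{-cn_xn_y}$, then $v(k^\beta,\mathcal Y^k)\to f^*$.*

*(b) Let $n\ge4$ and $m=\lfloor n/2\rfloor-1$. There is a polynomial SIP of degree $d$ with $n_x,n_y\le n$ and $f^*=0$ that has the following property. For every $\beta>2d^{-m^2}$ and all large $k$, every $\mathcal Z\subseteq\mathcal Y$ with $|\mathcal Z|\le k$ gives $v(k^\beta,\mathcal Z)=-1$.*

*Proof* For (a), we bound the margin by quantifier elimination. For (b), we combine a chain of powers on the lower level with a second chain on the upper level.

1. *Convergence.* If $f^*=-\infty$, the claim follows from $v(k^\beta,\mathcal Y^k)\le v(k^\beta)$. Otherwise, let $P$ be the set of $(r,s)\in[1,\infty)^2$ such that
$$
\forall x\in\mathcal L(r,f^*-1/r)\ \ \exists y\in\mathcal Y\ \big[\,1+\|y\|\le s\ \text{ and }\ s\,g(x,y)\ge1\,\big].
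$$
The condition on $f$ reads $rf(x)<rf^*-1$, and it is absent if $f^*=\infty$. All polynomials involved have degree at most $d+1$. Hence $P$ has a quantifier-free description by nonzero polynomials of degree at most $\Delta=d^{O(n_xn_y)}$.

   For each $r\ge1$, the set $\{s:(r,s)\in P\}$ is nonempty by Lemma 2, and it is closed upward. Let $s(r)$ be its infimum. The point $(r,s(r))$ lies on the boundary of $P$, so one of the describing polynomials vanishes there.

   Regard these finitely many polynomials as polynomials in $s$. For large $r$, their leading coefficients are bounded away from zero, and all their coefficients are $O(r^\Delta)$. Cauchy's root bound gives $s(r)=O(r^\Delta)$. So $(r,s)\in P$ for $s=r^{\Delta+1}$ and large $r$.

   For $\|x\|\le r$, the polynomial $g(x,\cdot)$ has Lipschitz constant $O(s^{d-1})$ on $\{\|y\|\le s\}$. Moving $y$ by less than $s^{-(d+1)}$ therefore lowers $g$ from at least $1/s$ by at most $O(s^{-2})$. Hence $s^{-(d+1)}$ is a margin of $\mathcal L(r,f^*-1/r)$ for large $r$.

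   Put $H=2+2n_y(d+1)(\Delta+1)$. By Lemma 2, $b_i^k\ge f^*-2^{-i}$ whenever $i$ is large and $k\ge2^{Hi}$. Choose the absolute constant $c$ so that $H<d^{cn_xn_y}$. Then $\beta H<1$. For large $k$, the index $i$ with $k^\beta\le2^i<2k^\beta$ thus satisfies $2^{Hi}\le k$. So (6) holds with $r_k=k^\beta$, which proves (a).

2. *Failure.* Let $D=d^m$. The upper-level variables are $u\in[0,1]$, $w\ge0$ and $z_0,\dots,z_m\in[0,1]$, subject to $z_m=0$ and $wz_0\le1$. The lower-level variables are $\xi\in[0,1]$, a vector $\lambda\in\mathbb R^m$ with $\lambda\ge0$ and $\sum_j\lambda_j=1$, and $\eta_0,\dots,\eta_m\in[0,1]$ with $\eta_j=\eta_{j-1}^d$. Thus $\eta_m=\eta_0^D$, $n_x=m+3\le n$ and $n_y=2m+2\le n$. Let
$$
f=-wz_0,\qquad g=\sum_{j=1}^m\lambda_j\big[\eta_m(z_{j-1}-\eta_0)-z_j\big]-(u-\xi)^2. \tag{E3}
$$

   If $z_j=0<z_{j-1}$, the choice $\xi=u$, $\lambda_j=1$, $\eta_0=z_{j-1}/2$ gives $g>0$. Since $z_m=0$, feasibility forces $z=0$. Conversely, $z=0$ is feasible. Hence $f^*=0$.

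   Given $|\mathcal Z|\le k$, choose $u$ at distance at least $1/(2k)$ from all $\xi$-coordinates of $\mathcal Z$. Set
$$
w=(2k)^{2/D^m},\qquad z_j=w^{-D^j}\ \ (0\le j<m),\qquad z_m=0 .
$$
For $t,\eta_0\in[0,1]$, we have $\eta_0^D(t-\eta_0)\le t^D$. The bracket in (E3) is therefore nonpositive for $j<m$. For $j=m$, it is at most $w^{-D^m}=(2k)^{-2}$. Thus all constraints indexed by $\mathcal Z$ hold.

   This point has objective value $-1$, the least possible on $\mathcal X$. Its norm is $w=(2k)^{2d^{-m^2}}$, which is at most $k^\beta$ for large $k$. This proves (b). □

## 5 Conclusion and outlook

Under Assumptions 1 to 3, capping the lower-level problem removes the equicontinuity requirement of [9]. For data definable in an exponentially bounded o-minimal structure, slowly growing artificial bounds also remove the boundedness requirement. Theorem 3 characterizes the admissible growth, and Theorem 2 shows that smoothness cannot take the place of definability.

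For unbounded infeasible sets, the guarantees are asymptotic. In general, the procedure does not certify that a given accuracy has been reached. Definability excludes unbounded integer variables and the sine on an unbounded interval. For semialgebraic data, $f^*$ can also be found by quantifier elimination, whereas the procedure here needs only solutions of finite subproblems. We have not tested it numerically. Its practical performance, and its extension to generalized semi-infinite and bilevel programs, remain to be studied.

## A Proof of Theorem 2

We build $g$ step by step. With high probability, later changes do not affect the answers the method has already received. Whenever the method favors the value $0$, we remove the feasible points in an ever longer interval.

1. *Form of $g$.* The function is a sum of terms $A(x)B(y)$. Here $A,B\ge0$ are smooth and compactly supported, $A(0)=0$, and $B\not\equiv0$ is supported in $(0,1)$. The $j$-th term is scaled so that its derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. The sum is then smooth, and each of its derivatives is bounded. A point is feasible for such a sum exactly if all its factors $A$ vanish there. In particular, $0$ is always feasible.

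   After step $k$, we will have:
   - a finite sum $g_k$;
   - a compact set $F_k\subset[1,\infty)$ of $g_k$-infeasible points;
   - a nondegenerate compact interval $I_k\subset[1,\infty)$ of $g_k$-feasible points;
   - a nonempty open interval $J_k\subseteq(0,1)$.

   Start with $g_0=0$, $F_0=\emptyset$, $I_0=[1,2]$ and $J_0=(0,1)$.

2. *Step $k$.* Let $(x_k,y_k)$ be the random $k$-th query of the method when it is run on $g_{k-1}$. Choose nonempty open intervals $I\subset I_{k-1}$ and $J_k\subset J_{k-1}$, and a number $M\ge1$, such that each of the events
$$
x_k\in I,\qquad y_k\in J_k,\qquad x_k>M
$$
has probability at most $2^{-k}/12$. Such intervals exist because every nondegenerate interval contains arbitrarily many disjoint open intervals.

   Choose a nondegenerate compact interval $I_k\subset I$, and set $F_k=F_{k-1}\cup([1,M]\setminus I)$. The $g_{k-1}$-feasible points of $F_k$ form a compact set that is disjoint from the compact set $F_{k-1}\cup I_k\cup\{0\}$. Add a term with $A>0$ on the former set, $A=0$ on the latter, and $B$ supported in $J_k$. Call the result $g_k'$.

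   If the method run on $g_k'$ has $\Pr(e_k\ge1/2)\ge1/2$, set $g_k=g_k'$. Otherwise perform a *reset*. The $g_k'$-feasible points of $[1,k]$ form a compact set that is disjoint from $F_k\cup\{0\}$. Obtain $g_k$ by adding a term with $A>0$ on these points, $A=0$ on $F_k\cup\{0\}$, and $B$ supported in $J_k$. Then replace $I_k$ by a nondegenerate compact interval in $[1,\infty)$ to the right of the supports of all factors $A$ used so far.

3. *Consistency.* Let $g$ be the full sum. Let $\Omega$ be the event that $x_k\in F_k\cup\{0\}$ and $y_k\notin J_k$ for all $k$. Then $\Pr(\Omega)\ge1-3\sum_{k\ge1}2^{-k}/12=3/4$.

   The sets $F_k$ increase and the intervals $J_k$ decrease. Hence every term added after $g_k'$ vanishes if $x\in F_k\cup\{0\}$ or $y\notin J_k$. On $\Omega$, the two sections through $(x_k,y_k)$ are therefore the same for $g_k'$, for all later sums, and for $g$.

   By induction on $k$, the runs on all these functions have the same first $k$ queries and answers on $\Omega$. Indeed, they share their first $k-1$ answers with the run on $g_{k-1}$, so their $k$-th query is $(x_k,y_k)$. In particular, on $\Omega$, the estimate $e_k$ is the same for $g$ and for $g_k'$.

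4. *Conclusion.* Suppose that there are infinitely many resets. Then $0$ is the only feasible point for $g$, and $f^*=1$. At every reset, the run on $g$ has $\Pr(e_k<1/2)\ge1/2-1/4$.

   Otherwise, the intervals $I_k$ are eventually nested. A common point of these nested intervals is feasible for $g$, so $f^*=0$. For all large $k$, the run on $g$ has $\Pr(e_k\ge1/2)\ge1/2-1/4$.

   In both cases the optimum is attained, and the claim follows. □

## References

[1] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.

[2] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM*, 43(6):1002–1045, 1996.

[3] J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.*, 19(2):261–281, 1976.

[4] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

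[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996. See also, by the same authors: On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[6] M. A. Goberna and M. A. López. *Linear Semi-Infinite Optimization*. Wiley, 1998.

[7] E. M. Gold. Language identification in the limit. *Inform. Control*, 10(5):447–474, 1967.

[8] S. M. Harwood, D. J. Papageorgiou, and F. Trespalacios. A note on semi-infinite program bounding methods. *Optim. Lett.*, 15(4):1485–1490, 2021.

[9] D. Jungen, H. Djelassi, and A. Mitsos. Adaptive discretization algorithms for unbounded semi-infinite programs. Preprint, October 11, 2021. All statements and numbering cited here refer to this version. Journal version: Adaptive discretization-based algorithms for semi-infinite programs with unbounded variables. *Math. Methods Oper. Res.*, 2022. doi: 10.1007/s00186-022-00792-y.

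[10] J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.

[11] L. A. Levin. Universal sequential search problems. *Probl. Inf. Transm.*, 9(3):265–266, 1973.

[12] G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. arXiv:1509.03742, 2015.

[13] A. Mitsos. Global optimization of semi-infinite programs via restriction of the right-hand side. *Optimization*, 60(10–11):1291–1308, 2011.

[14] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.*, 24(3):381–406, 2009.

[15] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optim. Lett.*, 19(3):437–462, 2025.

[16] J. Schmid and M. Poursanidis. Approximate solutions of convex semi-infinite optimization problems in finitely many iterations. arXiv:2105.08417, 2021.

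[17] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, 2019.

[18] E. M. Turan, J. Jäschke, and R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219, 2023.

[19] L. Wang and F. Guo. Semidefinite relaxations for semi-infinite polynomial programming. arXiv:1306.1875, 2013.

[20] A transexponential o-minimal structure. Preprint, arXiv:2612.33644, 2026.
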